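\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\sym}[1]{\mathrm{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Proj}{\mathit{Proj}}
\newcommand{\Conv}{\mathit{Conv}}
\newcommand{\cov}{\sqsupseteq}
\newcommand{\rootp}{\to_{\varepsilon}}

\begin{document}

\begin{center}
{\Large\bf Commuting Conversions and Projections\\[1mm]
in Higher-Order Rewrite Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Commuting conversions, such as case-of-case or the associativity of monadic bind, push a context into the branches of a binding construct. In general they lie outside the static dependency pair method, and their termination is proved anew for each calculus. We show that they can be removed from a termination problem. Consider a left-linear, fully extended pattern rewrite system whose branching symbols are never matched below the root and use their branches only in tail position, uniformly in the result type. Suppose that a term terminates when each branching symbol may also be projected onto any of its branches. Then it still terminates when commuting conversions are added at all argument positions other than branches, including positions under binders. The converse holds if no left-hand side matches under a binder. No positivity condition is needed. As a consequence, the static dependency pair method applies to plain function-passing systems of this kind together with their conversions, and the conversions contribute no dependency pairs.
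\end{abstract}

\section{Introduction}

Higher-order rewrite systems (HRSs) \cite{N91} can express both functional programs and the transformations applied to them. For instance, the following HRS defines a monadic fold:
\[\left\{\begin{array}{rcl}
\sym{bind}(\sym{ret}(X),F) &\to& F(X)\\
\sym{foldM}(G,X,\sym{nil}) &\to& \sym{ret}(X)\\
\sym{foldM}(G,X,\sym{cons}(Y,L)) &\to& \sym{bind}(G(X,Y),\lambda z.\sym{foldM}(G,z,L))
\end{array}\right.\]
The static dependency pair method \cite{KISB09,SKB11} proves its termination at once, since the only recursive call is on a shorter list. The method ceases to apply when we add the associativity law
\[\sym{bind}(\sym{bind}(M,F),G)\to\sym{bind}(M,\lambda x.\sym{bind}(F(x),G)),\]
because this rule takes the function $F$ out of a term of basic type. Suzuki, Kusakari and Blanqui end their paper \cite{SKB11} with an obstacle of the same form, taken from van de Pol's presentation of $\mu$CRL \cite{P96}:
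\[\Sigma(\lambda d.P(d))\circ X\to\Sigma(\lambda d.P(d)\circ X).\]

Both rules are \emph{commuting conversions}: a context is pushed into the branches of a binding construct. So are the permutative conversions of natural deduction, and the case-of-case and let-floating transformations of compilers. Methods based on accessibility \cite{B00,FK19,GHKV24} can treat the second rule when the basic type of $d$ is strictly below the type of processes in a suitable ordering. For commuting conversions in general there is no such ordering, since the type of the bound variable is unrelated to the result type and may be equal to it. Monotone interpretations \cite{P96} and dynamic dependency pairs \cite{KR12} do not need the ordering, but they have to orient the conversions together with the program.

Proof theory offers many solutions for particular calculi. They use continuation-passing translations \cite{dG02,W08}, inductive characterizations of strong normalization \cite{JM03}, saturated sets \cite{T07}, or $\top\top$-lifting \cite{LS05}. For some permutations in untyped $\lambda$-calculi, preservation of strong normalization is known \cite{D11,AK12}. Such proofs are sensitive to the rules at hand: Ricciotti and Cheney \cite{RC22} had to revise $\top\top$-lifting substantially to accommodate rules that duplicate a context.

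Conversions can also destroy termination. With the usual rules for $\sym{if}$ and the rule $f(b)\to f(\sym{if}(\sym{true},a,b))$, the term $f(b)$ terminates. After pushing $f$ into the branches, it reappears in its own reduct. The conversion has let the context interact with a branch that is never selected.

In this paper we prove that, for a syntactically defined class of \emph{admissible} HRSs, this is the only way in which conversions cause non-termination. Admissibility means roughly that left-hand sides are linear, fully extended patterns without branching symbols below the root, and that branching symbols use their branches in tail position. Let $\Conv$ be the conversions, and let $\Proj$ be the rules that project a branching symbol onto one of its branches, such as $\sym{bind}(M,F)\to F(\bot)$. For every admissible $R$ and every term $t$ we show
\[t\mbox{ terminates in }R\cup\Proj\quad\Longrightarrow\quad
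  t\mbox{ terminates in }R\cup\Proj\cup\Conv.\]
Suppose moreover that no left-hand side matches under a binder, and that conversions are available at the positions which the left-hand sides inspect. Then $R\cup\Conv$ and $R\cup\Proj$ have exactly the same terminating terms.

Projections are plain function-passing and contain no function call, so the static dependency pair method accepts them. Since the results concern individual terms, they also apply to calculi whose termination comes from an external type discipline, such as polymorphism.

The idea of adding projections is not new. Girard \cite{G72}, and after him Dowek and Werner \cite{DW03}, use them under the name \emph{ultra-reductions} to deal with permutative cuts in natural deduction. Aschieri \cite{A13} uses non-deterministic choice in a similar way. For first-order rewriting, Zantema's distribution elimination \cite{Z94} has a related purpose. To our knowledge, neither the implication above for a general class of higher-order systems nor its converse was known.

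Section 2 fixes the notation. Section 3 defines conversions and admissible systems, states the main theorem, and shows why its hypotheses are needed. Section 4 proves it, with a bound on derivation lengths. Section 5 proves the converse. Section 6 combines the theorem with static dependency pairs, and Section 7 discusses what remains open.

\section{Preliminaries}

We use HRSs as in \cite{MN98,SKB11}. Simple types are built from a set $\B$ of basic types, ranged over by $\iota$ and $\kappa$. \emph{Terms} are simply typed $\lambda$-terms in $\eta$-long $\beta$-normal form, identified up to renaming of bound variables. A term of basic type has the form $a(\ol t)$, where $a$ is a variable or a function symbol. A variable or symbol of functional type stands for its $\eta$-expansion, and $t\theta$ denotes the \emph{normalized} instance of $t$ under the substitution $\theta$. Relations on terms extend componentwise to tuples and substitutions.

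A rule $l\to r$ consists of two terms of the same basic type such that $l$ is headed by a function symbol and $FV(r)\subseteq FV(l)$. An HRS $R$ is a set of rules, and $C[l\theta]\to_R C[r\theta]$ for each of them. The context $C$ may bind variables of the term put in its hole. We write $SN(R,t)$ if no infinite $R$-reduction starts from $t$.

\begin{proposition}[\cite{MN98}]\label{pr:subst}
If $s\to_R^*t$ and $\theta\to_R^*\theta'$, then $s\theta\to_R^*t\theta'$.
\end{proposition}

A term is a \emph{pattern} if its free variables are applied only to distinct bound variables. It is \emph{linear} if each free variable occurs once. It is \emph{fully extended} if each free variable is applied to all the variables bound above it. Rules whose left-hand sides are patterns do not create free variables.

The \emph{body} of $\lambda\ol y.u$, where $u$ has basic type, is $u$. The \emph{children} of $a(\ol t)$ are the bodies of its arguments, and we write $t\rhd u$ if $u$ is a child of $t$. The names chosen for the freed variables $\ol y$ will never matter. A step in a child is also a step in its parent. Hence $\to_R\cup\rhd$ is well-founded on the terminating terms of basic type. The \emph{height} of such a term in $R$ is the ordinal
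\[h(t)=\sup\{h(u)+1\mid t\to_R u\mbox{ or }t\rhd u\}.\]
It is finite when $R$ is finitely branching.

We reserve a function symbol $\bot_\sigma$ for every type $\sigma$, and usually omit the index. The substitution $\{\ol x:=\ol\bot\}$ only renames variables into symbols; in particular it keeps their arguments.

\section{Commuting Conversions}

A conversion changes the result type of the construct that it moves. Branching symbols therefore come in families.

\begin{definition}[Branching symbols]
A \emph{branching family} $c$ consists of function symbols
\[c^\iota:\sigma_1\to\cdots\to\sigma_k\to(\ol{\tau_1}\to\iota)\to\cdots\to(\ol{\tau_n}\to\iota)\to\iota
\qquad(\iota\in\B),\]
where $k,n\ge0$ and the types $\sigma_i$ and $\ol{\tau_j}$ do not depend on $\iota$. We write its applications as $c^\iota(\ol m;\ol P)$ or $c^\iota(\ol m;(\lambda\ol{x_j}.p_j)_j)$. The first $k$ arguments are \emph{guards} and the last $n$ are \emph{branches}. We fix a collection of disjoint branching families. All other function symbols, including the $\bot_\sigma$, are \emph{ordinary}.
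\end{definition}

Typical examples are $\sym{case}(M;F,G)$, $\sym{bind}(M;F)$ and $\sym{abort}(M;)$. The process operators $\Sigma$, $+$ and $\delta$ have no guard, and have one, two and no branches respectively.

\begin{definition}[Frames]
A \emph{slot} is a pair $(f,i)$, where either $f$ is an ordinary symbol other than a $\bot_\sigma$ and $i$ is any of its argument positions, or $f$ is a branching family and $i$ is a guard position. Let $\E$ be a set of slots. A \emph{frame} is a context
\[f(t_1,\ldots,t_{i-1},\lambda\ol y.\square,t_{i+1},\ldots,t_n)\]
such that $(f,i)\in\E$ and the hole has basic type. If $f$ is a family, any of its members may be used. A \emph{stack} is a composition of zero or more frames. A context \emph{binds} the variables abstracted above its hole.
\end{definition}

\begin{definition}[Conversions, Projections]\label{def:conv}
The HRS $\Conv(\E)$ performs the steps
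\begin{equation}\label{eq:conv}
E[c^\iota(\ol m;(\lambda\ol{x_j}.p_j)_j)]\ \to\ c^\kappa(\ol m;(\lambda\ol{x_j}.E[p_j])_j),
\end{equation}
where $c$ is a branching family and $E$ is a frame of type $\kappa$. They are subject to the \emph{variable condition}: $E$ binds no free variable of $\ol m$, and the $\ol{x_j}$ do not occur in $E$. The HRS $\Proj$ consists of the rules
\[c^\iota(\ol M;F_1,\ldots,F_n)\to F_j(\ol\bot)\qquad(1\le j\le n).\]
\end{definition}

The steps (\ref{eq:conv}) are the instances of rules whose left-hand sides are the linear patterns $f(\ol X,\lambda\ol y.c^\iota(\ol M;(\lambda\ol{x_j}.P_j(\ol y,\ol{x_j}))_j),\ol Z)$. When $\ol y$ is not empty, they move $c$ out of a binder.

The rules of a branching symbol may select a branch, or continue with other branching symbols. We also let them place branches below ordinary symbols, provided that $R$ itself pushes frames through these symbols.

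\begin{definition}[Templates, Tail terms]
A \emph{template} $D$ is a family of terms $D^\iota$ of type $\iota$ ($\iota\in\B$). Their free variables are among $\ol U,\ol G$, which are typed like the guards and branches of a branching family. We write $D^\iota(\ol m;\ol P)$ for $D^\iota\{\ol U:=\ol m,\ol G:=\ol P\}$. The template is \emph{transparent} for $R$ and $\E$ if
\[E[D^\iota(\ol m;(\lambda\ol{x_j}.p_j)_j)]\ \to_R^*\ D^\kappa(\ol m;(\lambda\ol{x_j}.E[p_j])_j)\]
for all frames and instances satisfying the variable condition.

The \emph{tail terms} over variables $\ol F$ are generated by
\[r::=F_j(\ol u)\ \mid\ c(\ol u;(\lambda\ol{z_j}.r_j)_j)\ \mid\ D(\ol u;(\lambda\ol{z_j}.r_j)_j),\]
where $c$ is a branching family, $D$ is a transparent template, and the terms $\ol u$ contain none of $\ol F$. The term $r^\iota$ is obtained by giving the result type $\iota$ to the displayed $F_j$, $c$ and $D$. The terms $\ol u$ are the same for all $\iota$.
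\end{definition}

\begin{definition}[Admissible HRS]
An HRS $R$ is \emph{admissible} for $\E$ if:
\begin{enumerate}
\item every left-hand side is a linear, fully extended pattern that contains no $\bot_\sigma$, and no branching symbol below the root;
\item the rules headed by branching symbols come in families
\[c^\iota(\ol l;\ol F)\to r^\iota\qquad(\iota\in\B),\]
where $\ol F$ are variables and $r$ is a tail term over $\ol F$.
\end{enumerate}
It is \emph{strongly admissible} if no template is needed. It is then admissible for every $\E$.
\end{definition}

The right-hand sides of the rules for ordinary symbols are unrestricted. Rules may overlap, match on defined ordinary symbols, and match under binders. The usual rules for $\sym{case}$, $\sym{if}$, $\sym{let}$ and $\sym{bind}$ need no template. Templates account for rules such as
\[\sym{bind}(\sym{op}(V,H);F)\to\sym{op}(V,\lambda x.\sym{bind}(H(x);F)),\]
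where $\sym{op}$ has to be ordinary because an effect handler matches on it. With one basic type and $\E=\{(\sym{bind},1)\}$, this very rule makes the template $\sym{op}(U,G)$ transparent.

\begin{theorem}\label{th:main}
Let $R$ be admissible for $\E$. For every term $t$,
\[SN(R\cup\Proj,t)\quad\mbox{implies}\quad SN(R\cup\Proj\cup\Conv(\E),t).\]
Suppose moreover that $t$ has basic type and finite height $n$ in $R\cup\Proj$, and that no subterm of a reduct of $t$ in the larger system has more than $k\ge1$ arguments. Then every reduction from $t$ in the larger system has fewer than $(kn+k+1)^n$ steps.
\end{theorem}

Section 4 is devoted to the proof. We first examine the hypotheses.

\begin{example}\label{ex:sharp}\rm
We use one basic type, all slots, and a branching symbol $+$ with two branches and no guard. Each system below violates one requirement. The given term terminates with the projections, but not with the conversions.
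\begin{itemize}
\item \emph{Linearity.} Take $e(X,X)\to p(X,X)$ and $p(a,b)\to e(f(a+b),g(a+b))$, together with $f(v)\to v$ and $g(v)\to v$ for $v\in\{a,b\}$. With projections, the only common reducts of $f(a+b)$ and $g(a+b)$ are $a$ and $b$, so $p(a,b)$ terminates. With conversions, $a+b$ is a common reduct, and $p(a+b,a+b)$ reduces to a term containing $p(a,b)$.
\item \emph{Full extension.} Take $e(\lambda y.X)\to p(X,X)$ and $p(a,b)\to e(\lambda y.f(a+b,y))$, together with $f(v,Y)\to v$ for $v\in\{a,b\}$. The argument for $p(a,b)$ is the same, with the reducts not containing $y$ in place of the common reducts.
\item \emph{No branching symbol below the root.} Take $e(X+Y)\to e(f(X+Y))$ and the term $e(a+b)$.
\item \emph{Tail position.} Let $d$ have one branch and no guard. Take $d(X)\to g(X)$ and $g(f(X))\to f(d(X))$. With projections, $f(d(a))$ has only the normal reducts $f(a)$ and $f(g(a))$. With conversions, $f(d(a))\to d(f(a))\to g(f(a))\to f(d(a))$.
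\end{itemize}
Nor can branches be allowed as slots. Let $R=\emptyset$, and let $w$ have one guard and one branch. Add to the conversions only the two rules
\[w(M;P)+Q\to w(M;P+Q),\qquad Q+w(M;P)\to w(M;Q+P).\]
Writing $W[P]$ for $w(a+a;P)$, we have $W[P]\to w(a;P)+w(a;P)\to^*P+P$. This gives the endless reduction
\begin{align*}
W[P]+W[Q]&\to W[P+W[Q]]\to^+(P+W[Q])+(P+W[Q])\\
&\to^+W[P+Q]+W[P+Q]\to\cdots
\end{align*}

Finally, an exponential increase in length cannot be avoided. Let $R=\emptyset$, $t_0=a$ and $t_{n+1}=f(a+b,t_n)$. Then $t_n$ has height at most $2n+1$. Since $t_{n+1}\to f(a,t_n)+f(b,t_n)$, the term $t_n$ admits $2^n-1$ conversion steps.
\end{example}

\section{Elimination of Conversions}

Throughout this section $R$ is admissible for $\E$. We put $S=R\cup\Proj$ and $T=S\cup\Conv(\E)$, and heights are taken in $S$. Note that $S$ is admissible too, since $F_j(\ol\bot)$ is a tail term.

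We follow a $T$-reduction by means of a term in which no conversion is ever performed. Where the reduction has moved a branching symbol outwards, this term still has the symbol at the bottom of a stack.

To follow a move out of a binder, we must be able to discard subterms. We write $s\ge t$ if $t$ results from $s$ by replacing some subterms of basic type by $\bot$.

\begin{lemma}\label{lm:erase}
\begin{enumerate}
\item If $s\ge t$ and $\theta\ge\theta'$, then $s\theta\ge t\theta'$.
\item Let $s$ have basic type and $SN(S,s)$. If $s\ge t$, or if $s=t\{\ol x:=\ol\bot\}$, then $SN(S,t)$ and $h(t)\le h(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take new symbols $e_\iota:\iota\to\iota$. We have $s\ge t$ iff some term yields $s$ when each $e_\iota$ is replaced by $\lambda z.z$, and yields $t$ when each $e_\iota$ is replaced by $\lambda z.\bot$. Both replacements commute with substitution.

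(2) By induction on $h(s)$, it suffices to match each step $t\to_St'$ or $t\rhd t'$ by a step of the same kind from $s$, with results related in the same way. This is clear for $s=t\{\ol x:=\ol\bot\}$, which is a renaming.

Let $s\ge t$. A term with a child is not $\bot_\iota$, which settles the case of $\rhd$. Suppose that a redex $l\theta'$ is contracted in $t$. Since $l$ contains no $\bot$, the term $s$ agrees with $t$ on the path to the redex and on the non-variable part of $l$. Since $l$ is linear and fully extended, the corresponding subterm of $s$ is $l\theta$ for some $\theta\ge\theta'$. By (1), the two contracta are related by $\ge$.
\end{proof}

Let $\Rightarrow$ be the reflexive and transitive closure of $\to_S\cup\ge$. It is closed under contexts and creates no free variables. By Proposition \ref{pr:subst} and Lemma \ref{lm:erase}, it is closed under substitution, preserves termination in $S$, and does not increase heights.

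\begin{definition}[Covering]
The relation $s\cov t$ (``$s$ covers $t$'') between terms of the same type is defined by recursion on $t$:
\begin{description}
\item[(abs)] $\lambda x.s\cov\lambda x.t$ iff $s\cov t$.
\item[(ord)] If $a$ is a variable or an ordinary symbol, then $s\cov a(\ol t)$ iff $s\Rightarrow a(\ol s)$ for some $\ol s\cov\ol t$.
\item[(br)] $s\cov c^\kappa(\ol n;(\lambda\ol{x_j}.q_j)_j)$ iff there are a stack $K$ and terms $\ol m,p_j$ such that
\[s\Rightarrow K[c^\iota(\ol m;(\lambda\ol{x_j}.p_j)_j)],\qquad
\ol m\cov\ol n,\qquad K[p_j]\cov q_j\ \mbox{ for all }j,\]
where $K$ binds no free variable of $\ol m$ and the $\ol{x_j}$ do not occur in $K$.
\end{description}
\end{definition}

The first two clauses are familiar from inductive proofs of standardization, and stacks play a role similar to that of continuations in \cite{LS05}. Covering is invariant under bijective renaming, so all bound variables in the clauses, including those bound by $K$, can be chosen fresh. It is reflexive, as one sees by taking empty stacks. Moreover, $s\Rightarrow s'\cov t$ implies $s\cov t$.

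\begin{lemma}\label{lm:subst}
If $s\cov t$ and $\theta\cov\theta'$, then $s\theta\cov t\theta'$.
\end{lemma}

\begin{proof}
Let $V$ be a finite set of variables outside which both substitutions are the identity. We use induction on the largest size of a type of a variable in $V$, and then on $t$. Bound variables are chosen fresh for $\theta$ and $\theta'$.
\begin{itemize}
\item Case (abs), and case (ord) with $a\notin V$. Apply the inner induction hypothesis and the closure of $\Rightarrow$ under substitution.
\item Case (ord) with $a\in V$. We have $a\theta=\lambda\ol z.u$ and $a\theta'=\lambda\ol z.u'$ with $u\cov u'$. The inner hypothesis gives $\ol s\theta\cov\ol t\theta'$. The types of $\ol z$ are smaller than the type of $a$, so the outer hypothesis gives
\[s\theta\Rightarrow u\{\ol z:=\ol s\theta\}\cov u'\{\ol z:=\ol t\theta'\}=t\theta'.\]
\item Case (br). The path to the hole of $K$ passes only through function symbols and abstractions. Hence $K\theta$ is a stack, and $(K[u])\theta=(K\theta)[u\theta]$ for all $u$. The inner hypothesis gives $\ol m\theta\cov\ol n\theta'$ and $(K\theta)[p_j\theta]\cov q_j\theta'$. The conditions on variables hold by freshness, so (br) applies with the stack $K\theta$.\qedhere
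\end{itemize}
\end{proof}

\begin{lemma}\label{lm:match}
Let $\ol l$ be arguments of a left-hand side of $S$, and let $\ol s\cov\ol l\theta'$. Then there is a substitution $\theta$ such that $\ol s\Rightarrow\ol l\theta$ and, for all $X\in FV(\ol l)$, we have $X\theta\cov X\theta'$ and $FV(X\theta)\subseteq FV(\ol s)$.
\end{lemma}

\begin{proof}
For a subterm $p$ of $\ol l$ and a term $s\cov p\theta'$, we construct $\theta$ with $s\Rightarrow p\theta$ by induction on $p$.
\begin{itemize}
\item If $p$ is an abstraction, use (abs).
\item If $p=X(\ol y)$ with $X\in FV(\ol l)$, then $X\theta'=\lambda\ol y.p\theta'$. Put $X\theta=\lambda\ol y.s$. By full extension, no variable bound in $\ol l$ is free in this term.
\item Otherwise $p=a(\ol p)$, where $a$ is a bound variable or an ordinary symbol. By (ord), $s\Rightarrow a(\ol{s'})$ with $\ol{s'}\cov\ol p\theta'$. By linearity, the substitutions obtained for the $p_i$ can be merged.
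\end{itemize}
Finally, $FV(X\theta)\subseteq FV(\ol l\theta)\subseteq FV(\ol s)$, since the $\ol l$ are patterns.
\end{proof}

\begin{lemma}\label{lm:rule}
If $s\cov t$ and $t\to_St'$ at the root, then $s\Rightarrow s_1\to_Ss_2\cov t'$ for some $s_1,s_2$.
\end{lemma}

\begin{proof}
Suppose first that the rule $l\to r$ is headed by an ordinary symbol, with $t=l\theta'$. Clause (ord) and Lemma \ref{lm:match} give $s\Rightarrow l\theta$ with $\theta\cov\theta'$ on $FV(l)$. Then $l\theta\to_Sr\theta\cov r\theta'$ by Lemma \ref{lm:subst}.

Otherwise the rule is $c^\kappa(\ol l;\ol F)\to r^\kappa$, and $t=c^\kappa(\ol l\theta';(\lambda\ol{x_j}.q_j)_j)$ for a substitution $\theta'$ on $FV(\ol l)$. By (br) and Lemma \ref{lm:match},
\[s\Rightarrow s_1=K[c^\iota(\ol l\theta;(\lambda\ol{x_j}.p_j)_j)],\qquad
\theta\cov\theta',\qquad K[p_j]\cov q_j.\]
Here $K$ binds no free variable of any $X\theta$, and the $\ol{x_j}$ do not occur in $K$. Let $\xi$ extend $\theta$ by $F_j:=\lambda\ol{x_j}.p_j$, and let $\xi'$ extend $\theta'$ by $F_j:=\lambda\ol{x_j}.q_j$. The rule also exists at the index $\iota$, so $s_1\to_SK[r^\iota\xi]$, whereas $t'=r^\kappa\xi'$. It remains to show
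\[K[r^\iota\xi]\cov r^\kappa\xi'.\]
We use induction on the tail term $r$, whose bound variables are chosen fresh. For the terms $\ol u$ in each case, Lemma \ref{lm:subst} gives $\ol u\theta\cov\ol u\theta'$, and $K$ binds no free variable of $\ol u\theta$.
\begin{itemize}
\item Case $r=F_j(\ol u)$. By the conditions on variables and Lemma \ref{lm:subst},
\[K[r^\iota\xi]=(K[p_j])\{\ol{x_j}:=\ol u\theta\}\cov q_j\{\ol{x_j}:=\ol u\theta'\}=r^\kappa\xi'.\]
\item Case $r=d(\ol u;(\lambda\ol{z_j}.r_j)_j)$ for a branching family $d$. Apply (br) with the same stack $K$ and the induction hypothesis.
\item Case $r=D(\ol u;(\lambda\ol{z_j}.r_j)_j)$ for a transparent template $D$. Using transparency once for each frame of $K$, we obtain
\[K[r^\iota\xi]\to_R^*D^\kappa(\ol u\theta;(\lambda\ol{z_j}.K[r_j^\iota\xi])_j).\]
The last term covers $r^\kappa\xi'$, by the induction hypothesis and Lemma \ref{lm:subst} applied to $D^\kappa\cov D^\kappa$.\qedhere
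\end{itemize}
\end{proof}

A conversion is absorbed by making the stack longer.

\begin{lemma}\label{lm:conv}
If $s\cov t$ and $t\to_{\Conv(\E)}t'$ at the root, then $s\cov t'$.
\end{lemma}

\begin{proof}
We omit the indices of branching symbols, which are determined by the types. Let $t=E[t_0]$, where
\[E=f(\ldots,\lambda\ol y.\square,\ldots),\qquad t_0=c(\ol n;(\lambda\ol{x_j}.q_j)_j),\]
and none of $\ol y$ is free in $\ol n$. We unfold $s\cov t$ once. The hole of $E$ is not in a branch, so we obtain $s\Rightarrow L[s_0]$ with $s_0\cov t_0$ and
\[L=K'[f(\ldots,\lambda\ol y.\square,\ldots)].\]
Here $K'$ is empty if $f$ is ordinary, and is the stack given by (br) otherwise. Thus $L$ is a stack. Let $Z$ be the set of variables bound by $K'$, chosen disjoint from $\ol y$. No variable of $Z$ is free in $s_0$. By reusing the other premises of the same clause, we get
\begin{equation}\label{eq:hole}
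u\cov v\ \mbox{ and }\ FV(u)\cap Z=\emptyset\quad\mbox{imply}\quad L[u]\cov E[v].
\end{equation}

Next we unfold $s_0\cov t_0$:
\[s_0\Rightarrow K[c(\ol m;(\lambda\ol{x_j}.p_j)_j)],\qquad\ol m\cov\ol n,\qquad K[p_j]\cov q_j.\]
We choose the $\ol{x_j}$ and the variables bound by $K$ fresh for $L$ and $E$. The guards $\ol m$ may still contain variables of $\ol y$. Let $\zeta$ map each of these to the term $\lambda\ol z.\bot_\iota$ of the same type. Then $\ol m\ge\ol m\zeta$, and $\ol m\zeta\cov\ol n\zeta=\ol n$ by Lemma \ref{lm:subst}. Hence
\[s\Rightarrow L[K[c(\ol m\zeta;(\lambda\ol{x_j}.p_j)_j)]].\]
The free variables of $\ol m\zeta$ are not bound by $K$, are free in $s_0$, and differ from $\ol y$. So the stack $L[K]$ binds none of them. Furthermore $FV(K[p_j])\subseteq FV(s_0)\cup\{\ol{x_j}\}$, so (\ref{eq:hole}) yields $L[K[p_j]]\cov E[q_j]$. Clause (br) with the stack $L[K]$ now gives $s\cov c(\ol n;(\lambda\ol{x_j}.E[q_j])_j)=t'$.
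\end{proof}

\begin{definition}[Rank]
A term $t$ of basic type is \emph{covered} if $s\cov t$ for some $s$ with $SN(S,s)$. Its \emph{rank} $\rho(t)$ is the least height of such an $s$.
\end{definition}

\begin{lemma}\label{lm:rank}
Let $t$ be covered.
\begin{enumerate}
\item If $t\to_Tt'$, then $t'$ is covered and $\rho(t')\le\rho(t)$. The inequality is strict for an $S$-step at the root.
\item If $t\rhd u$, then $u$ is covered and $\rho(u)<\rho(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For arbitrary terms, $s\cov t\to_Tt'$ implies $s\cov t'$. We show this by induction on the depth of the redex. At the root it follows from Lemmas \ref{lm:rule} and \ref{lm:conv}. Below the root, the step changes the right-hand side of exactly one premise of the clause for $s\cov t$, and leaves the side conditions intact. Strictness follows from Lemma \ref{lm:rule}, since $h(s_2)<h(s_1)\le h(s)$.

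(2) Let $s\cov t$ with $h(s)=\rho(t)$. In case (ord), $u$ is covered by a child of $a(\ol s)$. In case (br), put $s'=K[c^\iota(\ol m;(\lambda\ol{x_j}.p_j)_j)]$, so that $h(s')\le h(s)$. The body of a guard $n_i$ is covered by the body of $m_i$, which is reached from $s'$ by one or more $\rhd$-steps. The body $q_j$ of a branch is covered by $K[p_j]$, and
\[s'\to_{\Proj}(K[p_j])\{\ol{x_j}:=\ol\bot\}.\]
By Lemma \ref{lm:erase}(2), $K[p_j]$ terminates in $S$ and $h(K[p_j])<h(s')$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
We may assume that $t$ has basic type. By reflexivity, $t$ is covered and $\rho(t)\le h(t)$. So it suffices to show that every covered term terminates in $T$.

For a covered term $v$, let $\gamma(v)$ be the maximum of $\rho(u)+1$ over the bodies $u$ of the arguments of $v$ that are not branches, or $0$ if there is no such argument. By Lemma \ref{lm:rank}, $\gamma(v)\le\rho(v)$, and a step below the root increases neither $\rho$ nor $\gamma$. Consider a conversion $v=E[v_0]\to v'$ at the root. The terms $v'$ and $v_0$ have the same guards, so
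\[\gamma(v')=\gamma(v_0)\le\rho(v_0)<\gamma(v).\]
Therefore every root step decreases the pair $(\rho,\gamma)$ lexicographically.

We argue by induction on this pair. The children of $v$ have smaller rank and hence terminate. An infinite reduction from $v$ would thus contain a root step. After that step the pair is smaller, which contradicts the induction hypothesis.

For the bound, consider the terms reachable from $t$ by $\to_T\cup\rhd$. Let $\ell(i)$ be the supremum of the lengths of reductions from those of rank at most $i$. A term of rank $0$ has no child and no root step, so $\ell(0)=0$. Take a reduction from a term of rank at most $i>0$. Since $\gamma\le i$, at most $i$ root conversions can occur before the first $S$-step at the root. Each run of steps below the root has length at most $k\,\ell(i-1)$. After an $S$-step at the root, the rank is less than $i$. Hence
\[\ell(i)\le(i+1)\bigl(k\,\ell(i-1)+1\bigr)+\ell(i-1).\]
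It follows that $\ell(i)+1\le(ki+k+1)(\ell(i-1)+1)$, and so $\ell(n)<(kn+k+1)^n$.
\end{proof}

\section{Completeness}

Projections make every branching symbol non-deterministic, and one might expect them to be more dangerous than conversions. We now show that they are not, provided that conversions are available wherever the rules inspect their arguments.

\begin{definition}[Exposed term]
A term $f(p_1,\ldots,p_n)$ headed by a function symbol is \emph{$\E$-exposed} if, for each $i$, either $p_i$ is a free variable, or $(f,i)\in\E$ and $p_i$ is itself $\E$-exposed.
\end{definition}

Exposed terms have basic type, so an exposed left-hand side does not match under a binder. It may still contain functional variables. For example, $\sym{app}(\sym{lam}(F),X)$ is exposed as soon as $(\sym{app},1)\in\E$.

\begin{theorem}\label{th:complete}
Let $R$ be admissible for $\E$, and let all its left-hand sides be $\E$-exposed. For every term $t$, the following are equivalent:
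\begin{enumerate}
\item $SN(R\cup\Proj,t)$;
\item $SN(R\cup\Proj\cup\Conv(\E),t)$;
\item $SN(R\cup\Conv(\E),t)$.
\end{enumerate}
\end{theorem}

We postpone the proof and first draw a consequence. Condition (1) does not mention $\E$, so the theorem can be followed by Theorem \ref{th:main} for a larger set of slots.

\begin{corollary}\label{co:all}
Let $R$ be strongly admissible with $\E$-exposed left-hand sides, and let $\E_{all}$ be the set of all slots. Then $SN(R\cup\Conv(\E),t)$ implies $SN(R\cup\Proj\cup\Conv(\E_{all}),t)$.
\end{corollary}

\begin{example}\rm
The polymorphic $\lambda$-calculus with $\to,\wedge,\vee,\forall,\exists$ is strongly normalizing under its $\beta$-rules and the conversions that push an elimination into the branches of a $\vee$- or $\exists$-elimination \cite[Theorem 23]{W08}; see also \cite{T07}. Erase the types from its terms, but keep unary symbols that mark type abstraction, type application and $\exists$-introduction. The $\beta$-rules become a strongly admissible HRS $R$ over one basic type, with branching symbols $\sym{case}(M;F,G)$ and $\sym{unpack}(M;F)$. Let $\E$ consist of the major premises of the eliminations. The left-hand sides are then $\E$-exposed.

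Every step of $R\cup\Conv(\E)$ from the erasure of a well-typed term is the erasure of a typed step, so these erasures terminate. By Corollary \ref{co:all}, they still terminate when $\sym{case}$ and $\sym{unpack}$ may also be moved out of function arguments, pairs, injections and, subject to the variable condition, $\lambda$-abstractions. No new reducibility argument is required.
\end{example}

We turn to the proof of Theorem \ref{th:complete}, under its hypotheses. Let $Q=R\cup\Conv(\E)$, and write $\rootp$ for a projection step at the root.

\begin{lemma}\label{lm:root}
\begin{enumerate}
\item If $t\to_{\Proj}^*a(\ol s)$, then $t\rootp^*a(\ol t)$ for some $\ol t\to_{\Proj}^*\ol s$.
\item If $u\rootp v$ and the frame $E$ binds no variable, then $E[u]\to_Q\cdot\rootp E[v]$.
\item If $u\rootp v\to_Qv'$, then $u\to_Q\cdot\rootp v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use induction on the size of $t$. The claim is immediate if the reduction has no root step. Otherwise $t=c(\ol m;(\lambda\ol{x_j}.p_j)_j)$, and the first root step produces $p'\{\ol{x_j}:=\ol\bot\}$ for some $j$ and $p_j\to_{\Proj}^*p'$. Then $t\rootp p_j\{\ol{x_j}:=\ol\bot\}\to_{\Proj}^*a(\ol s)$, and the middle term is smaller than $t$.

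(2) Push $E$ into the branches of $u$, and project onto the same branch.

(3) Let $v=p_j\{\ol{x_j}:=\ol\bot\}$. The left-hand sides of $Q$ are linear patterns without $\bot$. Hence the redex contracted in $v$ is already a redex of $p_j$. Contract it inside $u$, and then project.
\end{proof}

\begin{lemma}\label{lm:postpone}
If $t\to_{\Proj}^*s\to_Rs'$, then $t\to_Q^+\cdot\to_{\Proj}^*s'$.
\end{lemma}

\begin{proof}
Let $\leadsto$ be the reflexive and transitive closure of $\to_Q\cup\rootp$. By Lemma \ref{lm:root}(2), it is closed under frames that bind no variable.

We first show that, if $p=f(\ol p)$ is linear and exposed and $t\to_{\Proj}^*p\theta$, then $t\leadsto p\theta'$ for some $\theta'\to_{\Proj}^*\theta$. We use induction on $p$. By Lemma \ref{lm:root}(1), $t\rootp^*f(\ol t)$ with $t_i\to_{\Proj}^*p_i\theta$. If $p_i$ is a variable, let $\theta'$ map it to $t_i$. Otherwise $(f,i)\in\E$, and the induction hypothesis gives $t_i\leadsto p_i\theta'$, which can be carried out below $f$. By linearity, these partial definitions of $\theta'$ are compatible.

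We now prove the lemma by induction on the position of the $R$-step.
\begin{itemize}
\item If $s=l\theta$ and $s'=r\theta$, the claim and Proposition \ref{pr:subst} give $t\leadsto l\theta'\to_Rr\theta'\to_{\Proj}^*s'$. By Lemma \ref{lm:root}(3), the root projections can be moved behind all $Q$-steps.
\item If $s$ is an abstraction, apply the induction hypothesis below the binder.
\item If $s=a(\ol s)$ and the step is in $s_i$, then $t\rootp^*a(\ol t)$ with $\ol t\to_{\Proj}^*\ol s$. The induction hypothesis for $t_i$ gives $a(\ol t)\to_Q^+\cdot\to_{\Proj}^*s'$. We conclude again by Lemma \ref{lm:root}(3).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:complete}]
Theorem \ref{th:main} shows that (1) implies (2), and (2) trivially implies (3). Suppose that (1) fails. Projections decrease the size of terms, so an infinite reduction from $t$ in $R\cup\Proj$ contains infinitely many $R$-steps. Applying Lemma \ref{lm:postpone} to each of them in turn yields an infinite $Q$-reduction from $t$. Hence (3) fails.
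\end{proof}

\section{Static Dependency Pairs and Conversions}

We recall what we need from \cite[Section 3]{SKB11}. An HRS is \emph{plain function-passing} (PFP) if, for each rule $l\to r$ and each subterm $Z(u_1,\ldots,u_n)$ of $r$ with $Z\in FV(r)$, some prefix $Z(u_1,\ldots,u_k)$ is \emph{safe} in $l$. We only use that the arguments of $l$ are safe and that, if $l$ is a pattern, so are its free variables of basic type.

A symbol is \emph{defined} if it heads a left-hand side. The set $SDP(R)$ contains a pair $l^\sharp\to g^\sharp(\ol u)$ for each rule $l\to r$ and each subterm $g(\ol u)$ of $r$ such that $g$ is defined and no prefix of $g(\ol u)$ is safe. Here $\sharp$ replaces the head by a new marked symbol. A \emph{static dependency chain} is a sequence of instances of such pairs, with strongly computable arguments, in which each right-hand side reduces to the next left-hand side. Strongly computable terms terminate.

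\begin{proposition}[\cite{KISB09,SKB11}]\label{pr:sdp}
A PFP-HRS without an infinite static dependency chain is terminating.
\end{proposition}

\begin{theorem}\label{th:sdp}
Let $R$ be a PFP-HRS that is admissible for $\E$. Suppose that $R\cup\Proj$ has no infinite static dependency chain made of pairs in $SDP(R)$. Then $R\cup\Proj\cup\Conv(\E)$ is terminating.
\end{theorem}

\begin{proof}
The only free variable in the right-hand side of a projection is an argument of its left-hand side. So $R\cup\Proj$ is PFP. These right-hand sides contain no defined symbol and yield no pair. Any pair of $SDP(R\cup\Proj)$ outside $SDP(R)$ therefore ends in a symbol $c^\sharp$ such that $c$ is defined by projections only. No pair starts with this symbol, so the pair occurs in no infinite chain. Thus $R\cup\Proj$ terminates by Proposition \ref{pr:sdp}, and Theorem \ref{th:main} applies.
\end{proof}

The conversions need not be PFP, give rise to no pair, and need not be oriented. Their only trace is that projections may be used between the pairs of a chain. Every technique for the static chains of $R\cup\Proj$ is available, in particular the subterm criterion and reduction pairs built by argument filtering \cite{SKB11}.

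\begin{example}\rm
Let $+$, $\delta$ and $\Sigma$ be branching, where $\Sigma$ binds a variable $d$ of an arbitrary type. Let $\E=\{(\circ,1)\}$. The conversions are
\[(P+Q)\circ X\to P\circ X+Q\circ X,\qquad\delta\circ X\to\delta,\]
\[\Sigma(\lambda d.P(d))\circ X\to\Sigma(\lambda d.P(d)\circ X).\]
Let $R=\{(X\circ Y)\circ Z\to X\circ(Y\circ Z)\}$. Both of its dependency pairs replace the first argument by a proper subterm, so the four rules terminate together. The pair with the unconstrained variable $d$, which blocks the proof in \cite{SKB11}, is never generated. The variable $d$ may range over processes, in which case no ordering of basic types makes $P$ accessible.
\end{example}

\begin{example}\rm
Take one basic type. Let $R$ consist of the three rules for $\sym{bind}$ and $\sym{foldM}$ in the introduction and the following rules, where $\sym{bind}$ and $\sym{case}$ are branching:
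\[\left\{\begin{array}{rcl}
\sym{case}(0;Z,F)&\to&Z\\
\sym{case}(\sym{s}(X);Z,F)&\to&F(X)\\
\sym{sub}(X,0)&\to&X\\
\sym{sub}(X,\sym{s}(Y))&\to&\sym{case}(\sym{sub}(X,Y);0,\lambda z.z)\\
\sym{div}(0,\sym{s}(Y))&\to&0\\
\sym{div}(\sym{s}(X),\sym{s}(Y))&\to&\sym{s}(\sym{div}(\sym{sub}(X,Y),\sym{s}(Y)))
\end{array}\right.\]
This HRS is PFP and strongly admissible. An infinite chain would eventually repeat the recursive pair of $\sym{foldM}$, $\sym{sub}$ or $\sym{div}$. The first two satisfy the subterm criterion in their last argument. For the third, we interpret terms by weakly monotone functionals over $\mathbb N$ \cite{P96}:
\[\begin{array}{l}
[0]=[\sym{nil}]=[\bot]=0,\qquad[\sym{s}](x)=x+1,\qquad[\sym{cons}](y,l)=y+l+1,\\[1mm]
[\sym{ret}](x)=[\sym{sub}](x,y)=[\sym{div}](x,y)=[\sym{div}^\sharp](x,y)=x,\\[1mm]
[\sym{bind}](m,F)=F(m),\qquad[\sym{case}](m,z,F)=\max(z,F(m)),\\[1mm]
[\sym{foldM}](G,x,l)=H^l(x),\quad\mbox{where }H(z)=\max(z,G(z,l)).
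\end{array}\]
The rules of $R\cup\Proj$ decrease weakly, and the pair for $\sym{div}$ decreases from $x+1$ to $x$. Hence $R$ terminates together with the conversions for all slots. These include associativity, case-of-case, and floating out of the functional argument of $\sym{foldM}$.
\end{example}

By Example \ref{ex:sharp}, conversions out of a branch cannot be allowed in general. Some can be obtained by applying the main theorem twice, with different branching symbols.

\begin{example}\label{ex:for}\rm
Consider the following comprehension rules of the nested relational calculus, over one basic type. Rule (f) is the duplicating rule singled out in \cite{RC22}.
\[\begin{array}{lrcl}
\mbox{(a)}&\sym{for}(\{X\},F)&\to&F(X)\\
\mbox{(b)}&\sym{for}(\emptyset,F)&\to&\emptyset\\
\mbox{(c)}&\sym{for}(M\cup N,F)&\to&\sym{for}(M,F)\cup\sym{for}(N,F)\\
\mbox{(d)}&\sym{for}(\sym{for}(M,F),G)&\to&\sym{for}(M,\lambda x.\sym{for}(F(x),G))\\
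\mbox{(e)}&\sym{for}(M,\lambda x.\emptyset)&\to&\emptyset\\
\mbox{(f)}&\sym{for}(M,\lambda x.P(x)\cup Q(x))&\to&\sym{for}(M,P)\cup\sym{for}(M,Q)
\end{array}\]
First let only $\sym{for}$ be branching, with $\E=\{(\sym{for},1)\}$. Let $R$ consist of (a)--(c) and the choice rules $X\cup Y\to X$ and $X\cup Y\to Y$. The templates $\emptyset$ and $G_1\cup G_2$ are transparent by (b) and (c), so $R$ is admissible. It is PFP, and its pairs decrease in the first argument. By Theorem \ref{th:sdp}, the rules (a)--(d) terminate together with the choice rules.

Now let $\emptyset$ and $\cup$ be branching and $\sym{for}$ ordinary, and let $R$ consist of (a) and (d). The projections are the choice rules, so $R\cup\Proj$ terminates by the first step. The conversions for the two slots of $\sym{for}$ are (b), (c), (e) and (f). By Theorem \ref{th:main}, the six rules terminate together.
\end{example}

Finally, we relate projections to the system $C_e$ of the usable rules theorem \cite{SKB11}. It consists of the rules $X\sqcup Y\to X$ and $X\sqcup Y\to Y$ for a new symbol $\sqcup$ at each basic type. The next result does not assume that $R$ is PFP.

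\begin{corollary}
Let $R$ be admissible for $\E$, with no branching symbol in any right-hand side. If $R\cup C_e$ is terminating, then so is $R\cup\Proj\cup\Conv(\E)$.
\end{corollary}

\begin{proof}
Let $\varphi$ replace each branching symbol $c$ by
\[\lambda\ol M\,\ol F.\ c(\ol M;\ol F)\sqcup F_1(\ol\bot)\sqcup\cdots\sqcup F_n(\ol\bot)\]
and normalize. This map commutes with substitution. Each rule $l\to r$ of $R\cup\Proj$ satisfies $\varphi(l)\to_{R\cup C_e}^+r=\varphi(r)$. By induction on the context, every step $s\to t$ of $R\cup\Proj$ gives $\varphi(s)\to_{R\cup C_e}^+\varphi(t)$. Indeed, for a step below a branching symbol, the first summand makes at least one step, and the others follow by Proposition \ref{pr:subst}. Thus $R\cup\Proj$ terminates, and Theorem \ref{th:main} applies.
\end{proof}

\section{Conclusion}

For admissible HRSs, termination with commuting conversions follows, term by term, from termination with projections. When the left-hand sides are exposed, the two properties coincide. A termination prover can therefore recognize the conversions of such a system, replace them by projections, and continue with static dependency pairs or any other method. This handles the rule for $\Sigma$ discussed in \cite{SKB11} at every type of the bound variable, as well as conversions for which accessibility fails.

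Two limitations remain. First, rules that are not left-linear or not fully extended, such as the $\eta$-rule, are covered only when they are instances of admissible rules or of projections. Second, conversions out of a branch are covered only when the symbols can be treated in stages, as in Example \ref{ex:for}. In particular, we do not obtain the whole calculus of \cite{RC22}, in which conditionals and comprehensions move across each other in both directions. Example \ref{ex:sharp} shows that neither restriction can simply be dropped, and we leave open which weaker conditions suffice.

\end{document}
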